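# How far a flapping wing vehicle can be reduced: Symmetries and first integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limit of reduction for the flapping wing micro aerial vehicle (FWMAV) of Kadam, Gajbhiye and Banavar, whose two rigid wings are attached by spherical joints at the centre of mass of the torso. We study its Lagrangian, without aerodynamic or control forces. The motion splits into free fall, free rotation of the torso, and a wing system, which is the classical system of two rigid bodies with a ball-and-socket joint. Suppose that neither wing has its centre of mass at the joint. For all masses and inertia tensors, we prove that every first integral of the wing system that is polynomial in the velocities is a polynomial in the energy, the angular momentum and the spins of the axisymmetric wings. This holds in every degree and on arbitrarily small ranges of attitudes. In particular, the wing system is not integrable by analytic integrals. If neither wing is axisymmetric and the angular momentum is nonzero, reduction by polynomial integrals stops at exactly four degrees of freedom.

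## I. INTRODUCTION

A model of an articulated robot becomes easier to analyse each time a symmetry is factored out. Some symmetries are visible in the geometry of the mechanism. Others appear only as conserved quantities of higher degree in the velocities, as for the Kovalevskaya top, and exist only for special mass distributions. To know that a reduction is the best possible, one must exclude both kinds.

Kadam, Gajbhiye and Banavar [1] model an FWMAV as a torso with two wings hinged at its centre of mass. They reduce the 24-dimensional phase space by the rotations about the vertical, and propose a further reduction by $SE(2)$. These quotients have dimensions 23 and 21. Later Lie group models of flapping flight, such as [2], are directed at control. Here we ask where the reduction begun in [1] ends. The position of the hinge allows the translation and the torso to be split off, so the question is one about the two wings.

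The wings obey the equations of two free rigid bodies with a ball-and-socket joint. Grossman, Krishnaprasad and Marsden [3] carried out the Poisson reduction of this system, and Patrick [4] studied its relative equilibria for axisymmetric bodies. Bogoyavlenskij [5] found integrable systems of coupled bodies in special configurations. There is also a short note by Ivin [6] on the integrability of two attached bodies, whose text was not available for comparison.

The closest result known to us is the classification of integrable sliding tops by Przybylska and Maciejewski [7]. For mirror-image wings, the mirror-symmetric motions form a weightless sliding top. That subsystem does not detect integrals which vanish on it, and it is integrable for axisymmetric wings, whereas the full system will turn out not to be. Kruglikov and Matveev [8] showed that a generic metric has no nontrivial local polynomial integrals, but this does not decide the matter for a given mechanism. To our knowledge, the integrals of the ball-and-socket system have not been classified before.

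Our obstruction is Ziglin's [9]: the lowest-order term of an integral along a complex solution is invariant under monodromy. We combine it with the classical prolongation of the Killing equation (see [8]) and with first-order perturbation arguments in the manner of Poincaré. The new step is to send the relative attitude of the wings to infinity in $SO(3,\mathbb C)$. The limiting equations have families of explicit solutions for every mass distribution, and the exponents vary along these families. For this reason no exceptional parameter values remain.

Section II derives the wing system and Section III states the result. Section IV constructs the limit, Section V treats rotation-invariant integrals, and Section VI completes the proof. Section VII lists open questions. Supporting lemmas and computations are in the Appendix.

## II. FLAPPING WINGED VEHICLE

### A. Configuration space

The wings are numbered $j=1,2$, and $j'=3-j$. The letter $i$ is the imaginary unit. Dot products are extended bilinearly to complex vectors.

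| Symbol | Meaning |
|---|---|
| $r$ | Position of the hinge, which is the centre of mass of the torso |
| $\omega_B,\ I_B$ | Body angular velocity and inertia tensor of the torso |
| $R_j,\ \Omega_j$ | Attitude of wing $j$ in the inertial frame, and its body angular velocity |
| $m_j,\ I_j$ | Mass of wing $j$, and its inertia tensor about the hinge |
| $\bar h_j$ | Vector from the hinge to the centre of mass of wing $j$, in the wing frame |
| $m_T$ | Total mass |

Choose the wing frames so that $\bar h_j=|\bar h_j|e$ with $e=(0,0,1)$, and put $u_j=R_je$. The kinetic energy is assumed positive definite throughout.

### B. Lagrangian computation

With $D=m_1R_1\bar h_1+m_2R_2\bar h_2$, the kinetic energy is

$$\tfrac12m_T|\dot r|^2+\dot r\cdot\dot D+\tfrac12\omega_B\cdot I_B\omega_B+\tfrac12\sum_j\Omega_j\cdot I_j\Omega_j .$$

The term $\dot r\cdot\dot D$ is contained in the kinetic energy integrals of [1], although it is missing from the mass matrix displayed there. We keep it. In terms of the centre of mass $r_c=r+D/m_T$, with $e$ also denoting the vertical,

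$$L=\left(\tfrac12m_T|\dot r_c|^2-m_Tg\,r_c\cdot e\right)+\tfrac12\omega_B\cdot I_B\omega_B+L_W,$$

$$L_W=\tfrac12\Omega_1\cdot K_1\Omega_1+\tfrac12\Omega_2\cdot K_2\Omega_2-\varepsilon\,\dot u_1\cdot\dot u_2, \tag{1}$$

where

$$K_j=I_j-\frac{m_j^2|\bar h_j|^2}{m_T}(1-ee^T),\qquad \varepsilon=\frac{m_1m_2|\bar h_1||\bar h_2|}{m_T}.$$

The first two summands of $L$ describe free fall and an Euler top. The *wing system* (1) is a geodesic flow on $Q=SO(3)\times SO(3)$. When the torso is massless, (1) is the general Lagrangian of two bodies with a ball-and-socket joint.

For $v\perp e$, let $G_j(v,v)$ be the minimum of the quadratic form $K_j$ on the line $v+\mathbb Re$. Taking $\dot u_1$ parallel to $\dot u_2$ in (1), positivity gives

$$\mu_1\mu_2>\varepsilon^2\quad\text{for all eigenvalues }\mu_1\text{ of }G_1\text{ and }\mu_2\text{ of }G_2. \tag{2}$$

## III. GROUP ACTION, FIRST INTEGRALS AND THE LIMIT OF REDUCTION

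The wing system conserves the energy $H=L_W$. It is invariant under simultaneous rotation of the wings, so it also conserves their angular momentum $J\in\mathbb R^3$.

Call wing $j$ *axisymmetric* if $K_j$, or equivalently $I_j$, commutes with the rotations about $e$. Its spin $s_j=e\cdot K_j\Omega_j$ is then conserved. Let $\kappa\in\{0,1,2\}$ be the number of axisymmetric wings, and let $s$ be the list of their spins. Reduction by $SO(3)\times SO(2)^\kappa$ at a generic momentum leaves $4-\kappa$ degrees of freedom.

At a configuration $R$ where $u_1$ and $u_2$ are not parallel, this action is locally free. We can then complete $(J,s)$ to linear coordinates $(J,s,y)$ on the velocities, with $y\in\mathbb R^{3-\kappa}$, so that

$$2H=|y|^2+\mathcal Q_R(J,s). \tag{3}$$

Here $\mathcal Q_R$ is the inverse of the Gram matrix of the generators of the action. In particular, $H,J,s$ are independent.

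**Theorem 1.** *Let $\varepsilon\ne0$. Over any connected open subset of $Q$, the first integrals of (1) that are polynomial in the velocities, with smooth coefficients, are exactly the polynomials in $H$, $J$ and $s$.*

**Corollary 1.** *Let $\varepsilon\neq0$.*

1. *Every real-analytic first integral of (1), on a connected open set containing a state of rest, is functionally dependent on $H,J,s$. At most $3+\kappa$ independent such integrals commute, whereas Liouville integrability requires six.*
2. *Let $\kappa=0$ and $\rho>0$. If a rotation-invariant polynomial in the velocities is conserved on the single level $|J|=\rho$, then on that level it is a polynomial in $H$.*
3. *Every globally defined first integral of $L$ that is polynomial in the velocities is a polynomial in $H,J,s$ whose coefficients are integrals of the free fall and the torso.*

*Proof.* (1) Expand the integral in powers of the velocities at the state of rest. Each homogeneous term is an integral, so Theorem 1 gives the dependence. At a generic point, the Poisson form has rank two on the $(4+\kappa)$-dimensional span of $dH,dJ,ds$. Its isotropic subspaces therefore have dimension at most $3+\kappa$.

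(2) Reversing the velocities shows that the even and odd parts are separately conserved on the level. Make each part homogeneous by inserting powers of $|J|^2/\rho^2$. By scaling, the result is conserved everywhere, and Theorem 1 applies.

(3) We argue as for Riemannian products (compare [10]). The vector field is a sum $V_W+V'$ of commuting parts, where $V_W$ belongs to the wings. If $F$ is an integral of degree $d$, then $V_W^{d+1}F=(-V')^{d+1}F$. In the wing velocities, the left side has only terms of degree greater than $d$, and the right side has none. So both vanish. Along the flow of $V_W$, the function $F$ is thus a polynomial in time. It is bounded because the levels of $H$ are compact. Hence $V_WF=V'F=0$, and Theorem 1 applies. ∎

*Remark:* The hypothesis is sharp. If $\varepsilon=0$, then (1) is a pair of independent Euler tops and is integrable. Since Theorem 1 is local, restricting the range of the wing strokes creates no new polynomial integrals.

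From now on $\varepsilon\ne0$. A *Killing tensor* is a first integral that is a homogeneous polynomial in the velocities. We allow complex coefficients. By Lemma A in the Appendix, local Killing tensors are analytic and extend to the simply connected cover $SU(2)^2$ of $Q$. In each degree they form a finite-dimensional representation of $SU(2)$ and of the spin circles. We call a Killing tensor *invariant* if $SU(2)$ fixes it. Most of the work goes into the following statement.

**Proposition 1.** *Every invariant Killing tensor is functionally dependent on $H,|J|^2,s$.*

## IV. EQUATIONS OF MOTION AT INFINITY

### A. Coordinates

Represent a space vector by $(v^+,v^-,v^0)=(v_1+iv_2,\ v_1-iv_2,\ v_3)$. For $\xi=\exp l$ and $\eta=(1-z^2)/\xi$, the vectors

$$b_1=(0,-2z/\xi,1),\qquad b_2=-i\big(\xi,-(1+z^2)/\xi,z\big),\qquad u=(\xi,\eta,z)$$

form an oriented orthonormal frame. So $R(l,z,\phi)=[b_1\ b_2\ u]\exp(\phi\hat e)$ lies in $SO(3,\mathbb C)$.

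Put $a=\dot l$ and $w=\dot z-az$. Then $\dot u=wb_1+iab_2$ and $\dot b_1\cdot b_2=iw$, so the body angular velocity is

$$\Omega=-ia\,f_1+wN+\dot\phi\,e,\qquad N=f_2+ie.$$

Here $f_1=(\cos\phi,-\sin\phi,0)$ and $f_2=(\sin\phi,\cos\phi,0)$ in Cartesian components. In particular, $(l,z,\phi)$ are local coordinates. For each wing define

$$T=\tfrac12\Omega\cdot K\Omega,\qquad S=\partial T/\partial\dot\phi,\qquad P=\partial T/\partial w,$$

$$c=e\cdot Ke,\qquad n=e\cdot KN,\qquad \alpha=N\cdot KN,\qquad \mu=\alpha-n^2/c=G(f_2,f_2).$$

Let $g_\sigma$ be the complex half-turn $v\mapsto(\sigma v^-,v^+/\sigma,-v^0)$. Set $R_1=R(l_1,z_1,\phi_1)$ and $R_2=g_\sigma R(l_2,z_2,\phi_2)$. Then

$$L_W=T_1+T_2+\varepsilon\dot z_1\dot z_2-\frac\varepsilon2\left(\sigma^{-1}\dot\xi_1\dot\xi_2+\sigma\dot\eta_1\dot\eta_2\right).$$

### B. The limit system

Multiply the Euler–Lagrange equations for $\xi_1,\xi_2$ by $\sigma$. All six equations are then holomorphic in $\sigma$. At $\sigma=0$ they give $\ddot\xi_j=0$. With $\ell=l_1+l_2$ and the identity $\ddot z_j=\dot w_j+a_jw_j$, valid at $\sigma=0$, we obtain

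$$\begin{aligned}&\dot\ell=a_1+a_2,\qquad \dot a_j=-a_j^2,\qquad \dot S_j=\partial T_j/\partial\phi_j,\\ &\dot P_j+a_jP_j+\varepsilon(\dot w_{j'}+a_{j'}w_{j'})=0.\end{aligned} \tag{4}$$

The mass matrix in $(\phi_1,z_1,\phi_2,z_2)$ has determinant $c_1c_2\Delta$, where

$$\Delta=\mu_1(\phi_1)\mu_2(\phi_2)-\varepsilon^2 .$$

Fix any bidisc $U$ of angles $(\phi_1,\phi_2)$ on which $\Delta\neq0$. Over compact subsets of $\mathbb C^4\times U$, the equations can be solved for the accelerations when $\sigma$ is small, and they converge as $\sigma\to0$.

A *limit integral* is a first integral of (4) that is a homogeneous polynomial in $(a_j,w_j,\dot\phi_j)$, with coefficients holomorphic in $(\ell,\phi_1,\phi_2)\in\mathbb C\times U$. If wing $j$ is axisymmetric, we say that $F$ has *spin weight* $p$ when $\partial F/\partial\phi_j=ipF$.

**Lemma 1.** *In each degree, the dimension of the space of invariant Killing tensors is at most that of the space of limit integrals. The same holds with prescribed spin weights.*

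*Proof.* The complexified metric is nondegenerate on a connected open subset of $SO(3,\mathbb C)^2$. By Lemma A we can continue the invariant Killing tensors into our coordinates and let $\sigma\to0$ without losing dimension.

The infinitesimal rotation $v\mapsto(0,-2v^0,v^+)$ acts on the frame as $\xi\partial_z$, and its conjugate by $g_\sigma$ is $O(\sigma)$. So the simultaneous rotations are spanned by

$$\partial_{l_1}-\partial_{l_2},\qquad \xi_1\partial_{z_1}+O(\sigma),\qquad \xi_2\partial_{z_2}+O(\sigma).$$

The limiting fields preserve $a_j,w_j,\dot\phi_j$. In these velocity coordinates the limiting tensors are therefore independent of $l_1-l_2$, $z_1$ and $z_2$. Spin weights pass to the limit. ∎

Fix initial values of $(\ell,a_1,a_2)$ with $a_1a_2(a_1-a_2)\ne0$. Then $a_j=1/t_j$, where $t_j$ is time measured from a suitable origin. The difference $t_1-t_2$ is a nonzero constant, and $\ell=\log(t_1t_2)+\text{const}$. We call the space of the remaining variables the *fibre*.

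The motion in the fibre is Hamiltonian. Indeed, let $\mathcal H$ be the Legendre transform of $T_1+T_2+\varepsilon w_1w_2$ in $(\dot\phi_j,w_j)$, and put $\pi_j=t_j(P_j+\varepsilon w_{j'})$. Then $(\phi_j,S_j)$ satisfy Hamilton's equations, and (4) gives $\dot\pi_j=\varepsilon(t_{j'}-t_j)\,\partial\mathcal H/\partial\pi_{j'}$.

Let $M_j$ denote continuation of solutions along a simple positive loop around $t_j=0$. Choose the loops so that $M_1M_2$ corresponds to a large circle. These maps of the fibre are symplectic where defined. Each loop adds $2\pi i$ to $\ell$. Call a word in $M_1,M_2$ *balanced* if its exponents sum to zero. Then **a limit integral, restricted to the fibre, is invariant under all balanced words.**

### C. An axisymmetric wing

Suppose wing 2 is axisymmetric. Then $\mu_2=k$ is constant, $s_2=c_2(\dot\phi_2+iw_2)$, and $P_2=kw_2+is_2$. Replace $(w_1,w_2)$ by $(\chi,\chi')$, defined by

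$$w_1=\chi'-a_1\chi,\qquad P_2=-\varepsilon(\chi'-a_2\chi).$$

The last equation of (4) for $j=2$ becomes $(a_1-a_2)(\chi'-\dot\chi)=0$, so $\chi'=\dot\chi$. The equations of wing 1 become the Euler–Lagrange equations in $(\phi_1,\chi)$ of

$$T_1-\frac{\varepsilon^2}{2k}\dot\chi^2+\frac{i\varepsilon s_2}{k}\,\frac{\chi}{t_2}. \tag{5}$$

**Lemma 2.** *Invariant Killing tensors are fixed by the spin rotations of every axisymmetric wing.*

*Proof.* Otherwise Lemma 1 gives a nonzero limit integral of spin weight $p\ne0$, say for wing 2. The operator $\partial_\ell$ acts on the finite-dimensional space of such integrals of a given degree. An eigenvector has the form $F=\exp(\omega\ell+ip\phi_2)F_0$, with $F_0$ independent of $\ell$ and $\phi_2$. After dividing by a power of $s_2$, we may assume $F\not\equiv0$ on $s_2=0$.

For $s_2=0$, the system (5) is regular at $t_2=0$, and $\dot\phi_2=(i\varepsilon/k)(\dot\chi-\chi/t_2)$. Prescribe arbitrary data for (5) at $t_2=0$, with $\chi=\chi_0$ there. These solutions fill an open subset of $s_2=0$. A small loop around $t_2=0$ multiplies $F$ by $\exp 2\pi i(\omega+p\varepsilon\chi_0/k)$. This factor must equal 1 for an open set of values $\chi_0$, which is impossible. ∎

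We therefore consider only limit integrals of spin weight zero, and omit the angle of an axisymmetric wing from the fibre.

## V. INVARIANT FIRST INTEGRALS

### A. Self-similar solutions

Take $\phi_j$ constant and $w_j=\zeta_ja_j$ with $\zeta_j$ constant. The last equations of (4) then hold identically. The equation for $S_j$ holds exactly when $E_j(\phi_j,\zeta_j)=0$, where

$$E(\phi,\zeta)=\left(S+\partial T/\partial\phi\right)\big|_{a=1,\ w=\zeta,\ \dot\phi=0}.$$

So each wing has a curve of explicit solutions. With letter subscripts denoting partial derivatives, put

$$x=E_\phi/c,\qquad \gamma=(n^2x+nE_\zeta-E_\zeta^2)/c .$$

**Lemma 3.** *For each wing that is not axisymmetric, the curve $E_j=0$ contains a punctured disc $\mathcal C_j$ with the following properties. At the centre $\theta_j=0$ of the disc, $\phi_j$ is holomorphic and $\zeta_j$ is meromorphic. As $\theta_j\to0$,*

$$x_j\to\infty,\qquad \gamma_j/x_j\to\alpha_j^*-\mu_j^*\ne0, \tag{6}$$

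*where stars denote values at $\theta_j=0$. If $\kappa=0$, the discs can be chosen so that on $\mathcal C_1\times\mathcal C_2$*

$$\Delta\not\equiv0,\qquad \alpha_1^*\alpha_2^*\ne\varepsilon^2,\qquad \alpha_j^*\mu_{j'}\not\equiv\varepsilon^2\quad(j=1,2). \tag{7}$$

*If only wing 2 is axisymmetric, $\mathcal C_1$ can be chosen so that $\Delta\not\equiv0$ and $\alpha_1^*\mu_2\ne\varepsilon^2$.*

The proof is in Appendix B. We shrink the discs so that $x_j\gamma_j\ne0$. A point is called *very general* if it lies outside a suitable countable union of proper analytic subsets. Such points are dense.

### B. No axisymmetric wing

Choose $U$ around the angles of a point of $\mathcal C_1\times\mathcal C_2$ where $\Delta\neq0$. The nearby self-similar solutions form a connected surface $\Sigma$ in the six-dimensional fibre. Both $M_1$ and $M_2$ fix $\Sigma$ pointwise. Let $\bar M_j$ be the induced linear map on the four-dimensional normal space at a point of $\Sigma$. Put

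$$X_j=x_j+\frac{\gamma_j\mu_{j'}}\Delta,\qquad Y=\frac{\varepsilon^2\gamma_1\gamma_2}{\Delta^2},\qquad Z_j(X)=\mu_j-\frac{\gamma_j}{X-x_j}.$$

Appendix C shows that the normal variational equation has matrix $\mathcal R_1/t_1+\mathcal R_2/t_2$, where the $\mathcal R_j$ are constant and of rank at most two. Writing $X=\beta(\beta+1)$, the characteristic polynomial of $\mathcal R_j$ in the variable $\beta$ is $\beta^2(X-X_j)$. That of $\mathcal R_1+\mathcal R_2$ is

$$(X-X_1)(X-X_2)-Y=\frac{(X-x_1)(X-x_2)}{\Delta}\big(Z_1(X)Z_2(X)-\varepsilon^2\big). \tag{8}$$

Define $\nu_j^2=X_j+\frac14$, and let $\lambda_1^2,\lambda_2^2$ be the roots of

$$(\lambda^2-\nu_1^2)(\lambda^2-\nu_2^2)=Y. \tag{9}$$

Then $\bar M_j$ has eigenvalues $1,1,-\exp(\pm2\pi i\nu_j)$. The product $\bar M_1\bar M_2$ has eigenvalues $-\exp(\pm2\pi i\lambda_1)$ and $-\exp(\pm2\pi i\lambda_2)$.

**Lemma 4.** *Each $X_j$ is nonconstant, and the map $(X_1,X_2,Y)$ has generic rank two on $\mathcal C_1\times\mathcal C_2$.*

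*Proof.* By (6), $\Delta X_j/x_j\to\alpha_j^*\mu_{j'}-\varepsilon^2$ as $\theta_j\to0$. By (7), $X_j\to\infty$ for generic $\theta_{j'}$. If both $\mu_j$ are constant, then $X_j$ depends only on $\theta_j$, and the rank is two.

Otherwise suppose that $\mu_2$ is nonconstant. For generic $\theta_2$, the functions $1/X_1$ and $X_2-Y/X_1$ are holomorphic across $\theta_1=0$. The first vanishes there, and the second restricts to

$$x_2+\frac{\gamma_2\alpha_1^*}{\alpha_1^*\mu_2-\varepsilon^2}.$$

Multiplied by $(\alpha_1^*\mu_2-\varepsilon^2)/x_2$, this restriction tends to $\alpha_1^*\alpha_2^*-\varepsilon^2\ne0$ as $\theta_2\to0$. So it is unbounded, hence nonconstant. The two functions are therefore independent. ∎

**Lemma 5.** *At a very general point of $\Sigma$, the map $\bar M_1\bar M_2$ has no eigenvalue 1, and $\bar M_1,\bar M_2$ generate a Zariski dense subgroup of $Sp(4,\mathbb C)$.*

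*Proof.* An eigenvalue 1 requires (8) to vanish at $X=p(p+1)$ for some integer $p$. For fixed $X$, (6) gives $Z_1Z_2\to\alpha_1^*\alpha_2^*\ne\varepsilon^2$ as $\theta_1,\theta_2\to0$. So this does not happen at a very general point. It follows that $T\Sigma$ is the generalized 1-eigenspace of the symplectic map $d(M_1M_2)$. Hence $T\Sigma$ is symplectic, and the normal space inherits an invariant symplectic form.

By Lemma 4 we may assume $\nu_j\notin\mathbb Q$. Then $\mathcal R_j$ is diagonalizable and nonresonant, so $\bar M_j$ is conjugate to $\exp(2\pi i\mathcal R_j)$. It fixes a plane, and on the symplectically orthogonal *moving plane* its eigenvalues are not roots of unity.

Suppose there is a proper nonzero invariant subspace $W$. Passing to the orthogonal complement, we may assume $\dim W\le2$.

- Let $W$ be a line or a symplectic plane. Then it lies in the fixed plane or in the moving plane of each $\bar M_j$. The two fixed planes meet only in 0, since the product has no eigenvalue 1. By orthogonality, so do the two moving planes. Thus exactly one $\bar M_j$ is trivial on $W$. After a choice of signs and labels, $\lambda_1=\nu_1+p$ with $p\in\mathbb Z$. By (9), $Y=p(2\nu_1+p)\big((\nu_1+p)^2-\nu_2^2\big)$.
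- Let $W$ be Lagrangian. Then each of the three maps has on $W$ one eigenvalue from each reciprocal pair. Comparing determinants gives $\lambda_1+\lambda_2=\nu_1+\nu_2+p$, after a choice of signs. By (9), $\lambda_1^2+\lambda_2^2=\nu_1^2+\nu_2^2$ and $\lambda_1^2\lambda_2^2=\nu_1^2\nu_2^2-Y$. Hence $Y=\nu_1^2\nu_2^2-\big(\nu_1\nu_2+p(\nu_1+\nu_2)+p^2/2\big)^2$.

In both cases $Y=\Phi(\pm\nu_1,\pm\nu_2)$ for one of countably many polynomials $\Phi$ of degree at most three. Let $\theta_1,\theta_2\to0$ with $\frac12<|x_1/x_2|<2$ and $\Delta\ne0$. Then $\varrho=|x_1/\Delta|\to\infty$. By (6), $\nu_j=O(\varrho^{1/2})$, while $|Y|$ is bounded below by a positive multiple of $\varrho^2$. So the holomorphic function $\prod_{\pm,\pm}\big(Y-\Phi(\pm\nu_1,\pm\nu_2)\big)$ is not identically zero. At a very general point the group is therefore irreducible.

Its Zariski closure is generated by two one-dimensional tori, so it is connected. The connected irreducible algebraic subgroups of $Sp(4,\mathbb C)$ are the whole group and $SL(2,\mathbb C)$ acting on binary cubics. The latter contains no torus with weights $(1,-1,0,0)$. ∎

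*Proof of Proposition 1 for $\kappa=0$.* We first show:

(∗) A holomorphic function on the fibre that is invariant under balanced words and vanishes on $\Sigma$ is zero.

If not, take its lowest-order term normal to $\Sigma$ at a very general point. This is a nonconstant polynomial invariant under the commutator subgroup of $\langle\bar M_1,\bar M_2\rangle$. By Lemma 5 that subgroup is Zariski dense in $Sp(4,\mathbb C)$, which is transitive on nonzero vectors. This contradiction proves (∗).

Let $F$ be a limit integral. Since $M_1$ fixes $\Sigma$, the difference $F(\ell+2\pi i,\cdot)-F(\ell,\cdot)$ vanishes on $\Sigma$. By (∗) it is zero. So $F$ is invariant under $M_1$ and $M_2$ separately, and so is its Hamiltonian vector field $V_F$ on the fibre.

At points of $\Sigma$, the vector $V_F$ is fixed by $d(M_1M_2)$. By Lemma 5 it is tangent to $\Sigma$. Its flow commutes with both $M_j$, so it preserves the eigenvalues of $\bar M_1$, $\bar M_2$ and $\bar M_1\bar M_2$. By continuity it preserves $X_1,X_2,Y$. Lemma 4 now gives $V_F=0$ on $\Sigma$. Thus $F$ is constant on $\Sigma$, and by (∗) it is constant on the fibre.

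So $F$ depends only on $(\ell,a_1,a_2)$. Such an integral is determined by its restriction to $\ell=0$. By Lemma 1, the invariant Killing tensors of degree $d$ span at most $d+1$ dimensions. Those of degree at most $d$ then span $O(d^2)$ dimensions. Three algebraically independent ones would give at least a positive multiple of $d^3$. Hence each is algebraic over $H$ and $|J|^2$. ∎

### C. One axisymmetric wing

*Proof of Proposition 1 for $\kappa=1$.* Let wing 2 be axisymmetric, and regard $s=s_2$ as a parameter in (5). Choose $U$ over a point of $\mathcal C_1$ where $\Delta\ne0$. At $s=0$ we have $M_2=\mathrm{id}$. The map $M=M_1|_{s=0}$ fixes the surface $\Sigma$ of solutions

$$\phi_1=\text{const},\qquad \chi=-\zeta_1+bt_1,\qquad (\phi_1,\zeta_1)\in\mathcal C_1,\quad b\in\mathbb C.$$

By Appendix C, its normal eigenvalues are $\tau^{\pm1}=-\exp(\pm2\pi i\nu_1)$, with $\mu_2=k$ in the formula for $X_1$. As in Lemma 4, $X_1$ is a nonconstant function of $\theta_1$. So $\tau$ is not a root of unity at a very general point.

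Let $F$ be a limit integral, and let $f$ be its restriction to $s=0$ in the fibre. We show in three steps that $f$ is constant.

*Step 1.* The function $\mathcal P=t_1(P_1-\varepsilon^2w_1/k)$ satisfies

$$\dot{\mathcal P}=\frac{i\varepsilon s}{k}\,\frac{t_1}{t_2}. \tag{10}$$

At $s=0$ it is the Noether integral of $\chi\mapsto\chi+bt_1$, so $V_{\mathcal P}=\pm\partial_b$ on $\Sigma$. The word $W_s=M_1M_2^{-1}$ is balanced and $W_0=M$, so $f$ is invariant under $M$. As before, $V_f$ is tangent to $\Sigma$ and preserves $X_1$. It is therefore a multiple of $\partial_b$. Thus $df$ is a multiple of $d\mathcal P$ at each point of $\Sigma$.

*Step 2.* Differentiate $F\circ W_s=F$ in $s$ at $s=0$, at a point of $\Sigma$. This gives $df(\partial_sW_s)=0$. The right side of (10) has a nonzero residue at $t_2=0$ and none at $t_1=0$, so $d\mathcal P(\partial_sW_s)\ne0$. Hence $df=0$ on $\Sigma$.

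*Step 3.* By variation of constants in (5), $M_2=\mathrm{id}+s\,\Xi+O(s^2)$. Here $\Xi$ is a nonzero multiple of the Hamiltonian vector field of the function $\chi|_{t_2=0}$ on the space of solutions. The balanced words $M_1^{p}M_2M_1^{-p}M_2^{-1}$ show that $f$ is annihilated by the fields $(M^p)_*\Xi-\Xi$. On $\Sigma$ these equal $(dM^p-1)\Xi$.

At $s=0$ the variational equation is invariant under scaling of $t_1$. The eigenvectors of $dM$ for $\tau^{\pm1}$ are therefore solutions of the form

$$(\delta\phi_1,\delta\chi)=(\varphi_0,\chi_0)\,t_1^{\beta+1},\qquad \beta(\beta+1)=X_1 .$$

If $\chi_0=0$, the first equation of (14) in Appendix C gives $X_1=x_1$, contrary to $\gamma_1\ne0$. So both eigenvectors have nonzero symplectic product with $\Xi$. Consequently $\Xi$ has a nonzero component along each of them.

Since $(\tau-1)^2\ne(\tau^{-1}-1)^2$, the fields with $p=1$ and $p=-1$ span a complement of $T\Sigma$. Together with Step 2, this makes $f$ constant.

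Thus $F|_{s=0}$ depends only on $(\ell,a_1,a_2)$, and in degree $d$ these restrictions span at most $d+1$ dimensions. If the restriction is zero, then $F/s$ is a limit integral of degree $d-1$. By induction and Lemmas 1 and 2, the invariant Killing tensors of degree at most $d$ span $O(d^3)$ dimensions. So each is algebraic over $H,|J|^2,s$. ∎

### D. Two axisymmetric wings

*Proof of Proposition 1 for $\kappa=2$.* Here we work at a small fixed $\sigma>0$. Write $\mu_j=k_j$, so that $\Delta=k_1k_2-\varepsilon^2>0$. The balance law $\frac d{dt}(k_ju_j\times\dot u_j+s_ju_j)=\varepsilon u_j\times\ddot u_{j'}$ gives

$$k_j\ddot u_j-\varepsilon\ddot u_{j'}=\Lambda_ju_j+s_j\,u_j\times\dot u_j, \tag{11}$$

with scalar multipliers $\Lambda_j$. For the *planar* motions $z_j=0$, $s_j=0$, this reads

$$k_j\ddot\xi_j-\varepsilon\sigma\ddot\eta_{j'}=\Lambda_j\xi_j,\qquad k_{j'}\sigma\ddot\eta_{j'}-\varepsilon\ddot\xi_j=\sigma\Lambda_{j'}\eta_{j'},\qquad \eta_j=1/\xi_j .$$

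Take a planar solution $\xi_j=t_j+O(\sigma)$ with $t_1-t_2=1$, based at a time where $a_1+a_2\ne0$. Up to $O(\sigma^2)$,

$$\ddot\xi_j=\frac{2\sigma k_{j'}}{\varepsilon t_{j'}^3},\qquad \Lambda_j=\frac{2\sigma\Delta}{\varepsilon\,t_jt_{j'}^3}.$$

Near the base point, divide the phase space by rotations and spins, and take the section $u_1\cdot u_2=\text{const}$ transverse to the flow. The section has dimension six, and the planar states form a surface in it. On planar states, up to $O(\sigma)$,

$$\sigma H=-\tfrac\varepsilon2\,\xi_1\xi_2a_1a_2,\qquad \sigma J^0=\tfrac{i\varepsilon}2\,\xi_1\xi_2(a_1-a_2).$$

So $H$ and $|J|^2=(J^0)^2$ are coordinates on this surface. After a correction of time of order $\sigma$, each of the two loops returns to the section. We again call the return maps $M_1,M_2$. They preserve $H,|J|^2,s$, and so they fix the planar surface pointwise. Each loop adds $2\pi i$ to $\ell$. By Lemmas A and 2, an invariant Killing tensor $F$ therefore defines a function on the section that is invariant under balanced words.

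The vertical part of (11) gives the normal variational equation

$$k_j\ddot z_j+\varepsilon\ddot z_{j'}=\Lambda_jz_j-is_ja_j .$$

We must factor out its two solutions $(\xi_1,-\sigma\eta_2)$ and $(-\sigma\eta_1,\xi_2)$, which come from rotations. Up to corrections of order $\sigma$, the quantities $q_j=z_j-\dot z_j/a_j$ are coordinates on the quotient. Put $is_j=2\sigma\Delta\hat s_j/\varepsilon$. From $\dot q_j=-\ddot z_j/a_j+\dot z_j\xi_j\ddot\xi_j/\dot\xi_j^2$ we get

$$\dot q_j=2\sigma\left(\frac{z_{j'}}{t_j^2t_{j'}}-\hat s_{j'}\frac{t_j}{t_{j'}}\right)+\frac{2\sigma k_{j'}}{\varepsilon}\left(\hat s_j-\frac{q_j}{t_{j'}^3}\right)+O(\sigma^2).$$

To leading order, $z_j$ is linear in time and equals $q_j$ at $t_j=0$. The second bracket has no residues. The increments of $z_j,\dot z_j$ around a loop are $O(\sigma)$, so the corrections to the coordinates contribute only $O(\sigma^2)$. Taking residues, the linearized return maps at fixed $\hat s$ are the affine maps

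$$\begin{aligned}\bar M_1q&=q+4\pi i\sigma\,(-q_2,\ q_1+\hat s_1)+O(\sigma^2),\\ \bar M_2q&=q+4\pi i\sigma\,(q_2-\hat s_2,\ -q_1)+O(\sigma^2).\end{aligned} \tag{12}$$

The map $W=\bar M_1\bar M_2^{-1}$ has eigenvalues $1\pm8\pi\sigma+O(\sigma^2)$, one on each side of the unit circle. Its fixed point is $q^*=\frac12(-\hat s_1,\hat s_2)+O(\sigma)$, and

$$\bar M_1q^*-q^*=2\pi i\sigma(-\hat s_2,\hat s_1)+O(\sigma^2).$$

This expression is linear in $\hat s$. For small $\sigma$ it is nonzero whenever $\hat s\ne0$.

Let $v_1,v_2$ be eigencoordinates of $W$ centred at $q^*$. A nonconstant polynomial invariant under $W$ is a polynomial in a single monomial $v_1^{d_1}v_2^{d_2}$ with $d_1,d_2\ge1$. The two axes are the only lines on which it is constant, so it determines $q^*$. It cannot also be invariant under the balanced word $\bar M_1W\bar M_1^{-1}$, whose fixed point is $\bar M_1q^*\neq q^*$. So for $\hat s\ne0$, every polynomial in $q$ invariant under balanced words is constant.

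Use coordinates $(H,|J|^2,s,q)$ on the section, with $q=0$ on the planar surface. Suppose $F-F|_{q=0}$ is not zero. Its lowest-order Taylor term at the base point depends on $q$ and is invariant under the linearized balanced words. Fixing generic values of the other variables contradicts the previous paragraph. So $F$ is locally a function of $H,|J|^2,s$. The dependence persists under analytic continuation. ∎

## VI. PROOF OF THEOREM 1

*Step 1: a polynomial integral $F$ that is functionally dependent on $H,J,s$ is a polynomial in them.*

We use the coordinates (3) at one configuration $R$. If $\kappa\le1$, the spheres $|y|=\text{const}$ are connected, so $F$ is constant on them.

If $\kappa=2$, the Gram matrix contains the components of $c_1u_1$ as entries, so $\mathcal Q_R$ depends on $R$. We can then choose $R$ and a state with $y=0$ at which $(H,J,s)$ is a submersion. Near that state $F$ is a function of $H,J,s$. Hence $F$ is even in $y$ at $R$.

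In both cases $F$ agrees at $R$ with a polynomial in $|y|^2,J,s$, that is, with a polynomial $\Phi(H,J,s)$. Near a state over $R$ with $y\ne0$, the difference $F-\Phi(H,J,s)$ is a function of $H,J,s$ that vanishes on an open set of their values. By analyticity it is zero.

By Proposition 1, every invariant polynomial integral is now a polynomial in $H,|J|^2,s$.

*Step 2: integrals fixed by the rotations about the vertical.*

Let $\mathcal N$ be the set of states with $J=\rho e$, $\rho>0$. We claim that such an integral $F$ restricts on $\mathcal N$ to a polynomial in $H,s,\rho^{\pm1}$.

We may assume that $F$ lies in an irreducible representation of $SU(2)$. It has weight zero, so this is the representation on harmonic polynomials of some degree $p$. Hence there is an equivariant family of integrals $F_v$, homogeneous polynomial of degree $p$ in $v\in\mathbb R^3$, with $F_e=F$. Substituting $v=J$ gives an invariant polynomial integral, which equals $\rho^pF$ on $\mathcal N$. Step 1 proves the claim.

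*Step 3: an integral $F$ of nonzero weight for the vertical rotations vanishes on $\mathcal N$.*

Suppose not. Apply Step 2 to $|F|^2$. For suitable fixed $\rho$ and $s$, it shows that $F$ has no zeros among the states with momenta $(\rho e,s)$ and sufficiently large energy.

Take a configuration $R$ as in (3), and a velocity $v$ at $R$ with zero momenta and large energy. For $g\in SU(2)$, let $\upsilon(g)$ be the velocity of least energy at $gR$ with momenta $(\rho e,s)$. The state $gv+\upsilon(g)$ has these momenta, and by (3) its energy is at least $H(v)$. Therefore

$$g\mapsto F\big(gv+\upsilon(g)\big)$$

is a continuous map from $SU(2)$ to $\mathbb C\setminus\{0\}$. The construction is equivariant under the circle of vertical rotations, so the map has nonzero winding number on that circle. This is impossible, because $SU(2)$ is simply connected.

*Step 4: conclusion.*

Decompose an arbitrary polynomial integral into weights. By Steps 2 and 3, its restriction to $\mathcal N$ is a function of $H,\rho,s$. The same holds for each of its rotates. So it is constant on every level set of $(H,J,s)$ with $J\ne0$, and Step 1 applies. ∎

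## VII. CONCLUSIONS and FUTURE WORK

The Lagrangian of [1] can be reduced well beyond $SE(2)$. Free fall and the torso separate, and at a generic momentum the wings reduce to $4-\kappa$ degrees of freedom. Unless a wing is hinged at its own centre of mass, no choice of masses or wing shapes gives the wing system a further integral polynomial in the velocities.

The theorem does not exclude integrals that are merely smooth, or integrals confined to special levels such as $J=0$. Nor does it establish positive entropy for the real flow. These questions remain open here. It would also be of interest to apply the limit of Section IV to vehicles with four wings, or with hinges away from the centre of mass of the torso.

## APPENDIX

### A. Killing tensors

The following prolongation argument is classical (see [8]).

**Lemma A.** *Consider $\ddot x=-\Gamma(x)(\dot x,\dot x)$, with $\Gamma$ real-analytic or holomorphic.*

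1. *The germs of Killing tensors of degree $d$ at a point are analytic and form a finite-dimensional space. They continue along every path.*
2. *Let holomorphic coefficients $\Gamma_\sigma$ converge locally uniformly to $\Gamma_0$ on a convex domain, each compact subset lying in the domain of $\Gamma_\sigma$ for small $\sigma$. Suppose we are given $p$-dimensional spaces of germs of Killing tensors of degree $d$ for $\Gamma_\sigma$ at a fixed point. Then, along a subsequence, suitable bases converge locally uniformly to $p$ linearly independent Killing tensors for $\Gamma_0$.*

*Proof.* The equation for $F(x,v)$ is $v\cdot\partial_xF=\Gamma(v,v)\cdot\partial_vF$. The operator $v\cdot\partial_x$ is injective on polynomials of bidegree $(d+1,d)$ in $(x,v)$, since it is the raising operator of $\mathfrak{sl}_2$ on a space of weight $-1$. Differentiating the equation $d$ times therefore expresses the derivatives of order $d+1$ of the coefficients of $F$ linearly through lower ones. The coefficients of these expressions are polynomials in $\Gamma$ and its derivatives.

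So the $d$-jet of $F$ satisfies a linear differential equation along every path. Solving it along rays gives analyticity and continuation, and $F$ is determined by its $d$-jet at one point. For the second statement, choose bases whose $d$-jets at the fixed point are orthonormal. Pass to a subsequence along which these jets converge, and use continuous dependence for linear differential equations. ∎

### B. Proof of Lemma 3

We have $f_1'=-f_2$ and $f_2'=f_1$, where primes denote $d/d\phi$. Hence

$$E=(e+if_2+\zeta f_1)\cdot K(-if_1+\zeta N)=A\zeta^2+B\zeta+C,$$

$$A=f_1\cdot K(f_2+ie)=\tfrac12\alpha',\qquad B=n-iA',\qquad C=f_1\cdot K(f_2-ie). \tag{13}$$

The function $\alpha=f_2\cdot Kf_2+2i\,f_2\cdot Ke-c$ is constant only for an axisymmetric wing. So $A\not\equiv0$. Call $\phi^*\in\mathbb C$ *admissible* if $A(\phi^*)=0$ and $n(\phi^*)\ne0$.

*An admissible angle gives a disc satisfying (6).* Put $\tau=1/\zeta$. The curve $A+B\tau+C\tau^2=0$ is smooth at $(\phi^*,0)$, because $B+iA'=n\ne0$ there. It is not contained in $\tau=0$. Let $\mathcal C$ be a punctured neighbourhood of this point on the curve.

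On $\mathcal C$, the quantity $E_\zeta^2=B^2-4AC$ is bounded, and $E_\phi=\tau^{-2}(A'+O(\tau))$. If $A'(\phi^*)\ne0$, then $E_\phi\to\infty$. Otherwise $B(\phi^*)\ne0$. Then $\tau$ vanishes to the same order as $A$, and $A'$ to one order less, so again $E_\phi\to\infty$. Thus $x\to\infty$ and $\gamma/x\to n(\phi^*)^2/c=\alpha^*-\mu^*\neq0$.

*If $\mu$ is constant on $\mathcal C$, it is an eigenvalue of $G$.* If $\phi$ varies on $\mathcal C$, then $G$ is scalar. If $\phi\equiv\phi^*$, then $A=B=C=0$ at $\phi^*$. By (13), $G(f_1,f_2)=0$, so $f_2$ is an eigenvector of $G$. In particular, a constant $\mu$ is real. Since $\Delta\equiv0$ would force both $\mu_j$ to be constant, (2) gives $\Delta\not\equiv0$.

It remains to find admissible angles and to choose among them.

*Type I: $e$ is not an eigenvector of $K$.* The function $h(\lambda)=e\cdot(K-\lambda)^{-1}e$ has at least two poles. So $dh/d\lambda$ has zeros, and none of them is real. Take a zero with $\operatorname{Im}\lambda>0$, and put $v=(K-\lambda)^{-1}e$. Then $v\cdot v=0$, and $\operatorname{Im}h=\|v\|^2\operatorname{Im}\lambda>0$ in the Hermitian norm.

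The null vector $iv/h$ has $e$-component $i$, so it equals $N(\phi^*)$ for some $\phi^*$. From $KN=\lambda N+ie/h$ we obtain

$$A(\phi^*)=0,\qquad \alpha^*=-1/h,\qquad n(\phi^*)=i(\lambda-\alpha^*).$$

Since $v$ is not parallel to $e$, we have $|h|=|e\cdot v|<\|v\|$. Hence $\operatorname{Im}\alpha^*>\operatorname{Im}\lambda>0$, and $\phi^*$ is admissible.

*Type II: $e$ is an eigenvector of $K$.* The other two eigenvalues are distinct. Take $f_2$ along either of their axes, with eigenvalue $k$, and let $k'$ be the other eigenvalue. Then

$$A=0,\qquad n=ic,\qquad \alpha^*=k-c,\qquad B=i(c+k-k').$$

So there are two admissible choices, with different real values of $\alpha^*$. As $G$ is not scalar, $\mu$ can be constant on $\mathcal C$ only if $B=0$, that is, $k'=k+c$.

*The choice.* We now arrange (7).

- If both wings are of type I, both $\alpha_j^*$ lie in the open upper half-plane. Their product is not a positive real number, and neither is $\alpha_j^*\mu_{j'}$ when $\mu_{j'}$ is constant.
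- If wing 1 is of type I and wing 2 of type II, only the condition $\alpha_2^*\mu_1\not\equiv\varepsilon^2$ can fail. It fails for at most one of the two choices for wing 2.
- If both are of type II, first take $k_j>k_j'$. Then both $\mu_j$ are nonconstant, and we are done unless $(k_1-c_1)(k_2-c_2)=\varepsilon^2$. In that case $k_j-c_j\ne k_j'$ for some $j$, since $k_1'k_2'>\varepsilon^2$ by (2). Switch the choice for that wing. Its $\mu_j$ remains nonconstant, and $\alpha_1^*\alpha_2^*$ changes.

If wing 2 is axisymmetric, the condition $\alpha_1^*\mu_2\ne\varepsilon^2$ holds in type I, and for at least one choice in type II. ∎

### C. Explicit computation of the variational equation

We drop the wing index where possible. Let $\varphi=\delta\phi$ and $v=\delta w$. The derivatives $S_\phi,P_\phi,T_{\phi\phi}$ below are evaluated at $a=1$, $w=\zeta$, $\dot\phi=0$. Since $T$ is quadratic in $(a,w,\dot\phi)$,

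$$\delta S=c\dot\varphi+nv+aS_\phi\varphi,\qquad \delta P=n\dot\varphi+\alpha v+aP_\phi\varphi,$$

$$\delta(\partial T/\partial\phi)=aS_\phi\dot\varphi+aP_\phi v+a^2T_{\phi\phi}\varphi .$$

Also $E_\zeta=n+P_\phi$ and $E_\phi=S_\phi+T_{\phi\phi}$. Put

$$p=\dot\varphi,\qquad \psi=E_\zeta v+aE_\phi\varphi,\qquad y=\dot v+av .$$

As $E_\phi\ne0$, the pairs $(p_j,\psi_j)$ are coordinates on the normal space of $\Sigma$. Linearizing (4) and using $\dot a=-a^2$ gives

$$c\dot p+ny=a\psi,\qquad n\dot p+\alpha y+\varepsilon y_{j'}=-aE_\zeta p,\qquad \dot\psi=E_\zeta y+aE_\phi p-a\psi. \tag{14}$$

Because $\Delta\ne0$, the first two equations for both wings determine $\dot p_j$ and $y_j$. The resulting system has matrix $a_1\mathcal R_1+a_2\mathcal R_2$. The constant matrix $\mathcal R_j$ has nonzero entries only in the columns of $p_j$ and $\psi_j$.

To find eigenvalues, set each $a_j$ equal to $1/t$ or to 0. Take $p_j,\psi_j$ proportional to $t^\beta$ and $y_j$ proportional to $t^{\beta-1}$, and put $X=\beta(\beta+1)$.

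For a wing with $a=1/t$, the first and third equations of (14) give $(cX-E_\phi)p=(E_\zeta-n(\beta+1))y$ for the coefficients. The second equation becomes $Z(X)y+\varepsilon y_{j'}=0$, where

$$Z(X)=\alpha+\frac{E_\zeta^2-nE_\zeta-n^2X}{cX-E_\phi}=\mu-\frac{\gamma}{X-x}.$$

For a wing with $a=0$, it becomes $\mu y+\varepsilon y_{j'}=0$.

So the nonzero eigenvalues of $\mathcal R_j$ are given by $Z_j(X)\mu_{j'}=\varepsilon^2$, which is $X=X_j$. The eigenvalues of $\mathcal R_1+\mathcal R_2$ are given by $Z_1Z_2=\varepsilon^2$. This proves the formulas for the characteristic polynomials in Section V-B when the coefficients of (14) are generic, and hence always, by continuity.

If wing 2 is axisymmetric and $s_2=0$, then $ky_2+\varepsilon y_1=0$. The equations (14) for wing 1 form a closed $2\times2$ system, whose exponents satisfy $Z_1(X)k=\varepsilon^2$. This is again $X=X_1$.
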